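# Robust Reinforcement Learning without the Horizon: Backward Stability and the Price of an Exact Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for robust Markov decision processes (RMDPs) grow with the horizon and the inverse accuracy, at rates that vary from one divergence to another. We show that they rest on a single statistical fact that involves neither quantity. With $N$ samples per state-action pair, and with probability $1-\delta$, the empirical RMDP has *exactly* the optimal Q-function of an RMDP whose nominal kernel is within total variation (TV) distance $\sqrt{\log(2SA/\delta)/(2N)}$ of the truth in every row. This holds for every $f$-divergence, radius and discount factor, even when $N\ll S$.

We use this to settle robust learning with slack, where the learned policy, evaluated at radius $\sigma$, must do at least as well as the best policy at radius $\sigma+\tau$, with no additive error. Under TV the minimax number of samples per pair is
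$$(1+o(1))\,\frac{\big(\sqrt{\log(SA/\delta)}+\sqrt{\log(S/\delta)}\big)^2}{2\tau^2}$$
at every discount factor. For all other $f$-divergences we determine it up to logarithms, and show that it is finite exactly when the divergence is bounded. Finally, we extend backward stability to standard MDPs with multichain average-reward and parity objectives, for which no uniform PAC guarantee exists.

**Keywords:** distributionally robust RL, sample complexity, backward stability, leave-one-out analysis, model-based RL

## 1 Introduction

A robust MDP evaluates a policy against the worst transition kernel in a ball around a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). Shi et al. (2023) asked what this protection costs in samples from a generative model. Their answer depends on the ball: TV uncertainty can make learning easier than in a standard MDP, while $\chi^2$ uncertainty can make it much harder.

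Such bounds combine two effects. The data locate the nominal kernel only approximately, and the value function amplifies errors in the kernel. This paper separates the two. The first effect turns out to be independent of the horizon and common to all divergences.

The separation also has a practical meaning. The radius is chosen by the user and is rarely known precisely, so it is reasonable to compete with the best policy for a slightly larger radius. Under TV, we show that this concession makes robust RL as easy as $S$ independent bandit problems, including the leading constant.

### 1.1 Prior art and open questions

Let $S$ and $A$ be the numbers of states and actions, and let $H=1/(1-\gamma)$. Write $V^{\pi,\sigma}$ and $V^{\star,\sigma}$ for the robust values at radius $\sigma$.

| Reference | Guarantee | Samples per pair |
|---|---|---|
| Shi et al. (2023) | $V^{\hat\pi,\sigma}\ge V^{\star,\sigma}-\varepsilon$ | $\widetilde\Theta\big(H^2\min\{H,1/\sigma\}/\varepsilon^2\big)$ |
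| Confidence balls (Weissman et al., 2003; Petrik et al., 2016) | $V^{\hat\pi,\sigma}\ge V^{\star,\sigma+\tau}$ | $O\big((S+\log(SA/\delta))/\tau^2\big)$ |
| **This paper** | $V^{\hat\pi,\sigma}\ge V^{\star,\sigma+\tau}$ | $\Theta\big(\log(SA/\delta)/\tau^2\big)$, with the exact constant |

*Table 1. Guarantees under the TV distance.*

The two earlier approaches have complementary weaknesses. A ball around the empirical kernel that contains the true kernel gives an exact guarantee at every horizon, but needs order $S^2A$ samples in total. The leave-one-out method of Agarwal et al. (2020), which Shi et al. use, is linear in $S$, but it discretizes the value of one state. This leaves an additive error $\varepsilon$ and a factor $\log(H/\varepsilon)$, so it gives nothing at $\varepsilon=0$ or as $\gamma\to1$. Two questions arise.

- *Can a guarantee be exact, free of the horizon, and nearly linear in $SA$, all at once?*
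- *Does the contrast between TV and $\chi^2$ survive when the radius is allowed some slack?*

### 1.2 Main contributions

**Model-based robust RL is backward stable (Theorem 1).** In numerical analysis, a method is backward stable if it solves a nearby problem exactly. Empirical planning has this property at a rate that depends on $S$ only logarithmically, although the empirical kernel itself may be at TV distance nearly one from the truth. Both upper bounds of Shi et al. follow, up to logarithms, by a deterministic calculation.

**The sample complexity with slack under TV (Theorems 2 and 3).** Our upper and lower bounds have the same leading constant, and neither involves $\gamma$ or $\sigma$. The algorithm also returns a valid lower bound on the value of its policy.

**A classification of divergences (Theorems 4 and 5, Corollary 1).** A one-step quantity determines the complexity of learning with slack for every $f$-divergence. Bounded divergences and bounded transport costs behave like TV. Under $\chi^2$, a cost of order $\sigma H^4/\varepsilon^2$ remains however large the slack is.

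**Extension: undiscounted objectives (Theorem 6).** Backward stability holds for average-reward and parity objectives in arbitrary standard MDPs. We assume nothing about mixing, bias span or the smallest transition probability.

**Technical novelty.** The main tool is an exact leave-one-out identity (Lemma 1). The event that an empirical backup exceeds a reference backup at the data-dependent value function *equals* the same event at a value function independent of that row's data. The undiscounted result needs a second idea: polynomially many data-independent truncations capture the scale of the value function on the sample.

**Notation and paper organization.** We write $\mathrm{Hel}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and $\mathrm{sd}_P(V)$ for a standard deviation. Vector inequalities are entrywise. Sections 2–4 give the setting, algorithm and results, Section 5 the core argument, and Section 6 the extensions. The remaining proofs are in the appendix.

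## 2 Problem formulation

**Robust MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite, with $S,A\ge2$. The rewards $r(s,a)\in[0,1]$ and the discount $\gamma\in(0,1)$ are known, and the nominal kernel $P^0$ is not. We often write $i$ for a pair $(s,a)$.

An *uncertainty model* $\mathcal U$ assigns to each $P\in\Delta(\mathcal S)$ a compact set $\mathcal U(P)\subseteq\Delta(\mathcal S)$ containing $P$. Its backup is
$$R_P(V)=\min_{\nu\in\mathcal U(P)}\nu V .$$
The value $V^\pi_{\mathcal U}$ of a stationary, possibly randomized policy is the fixed point of
$$(T^\pi V)(s)=\sum_a\pi(a\mid s)\big[r(s,a)+\gamma R_{P^0_{s,a}}(V)\big].$$
The optimal value $V^\star_{\mathcal U}$ is the fixed point of $\max_\pi T^\pi$. These operators are monotone contractions. Hence, for any such operator $T$, the inequality $V\le TV$ implies that $TV$ lies below the fixed point, and likewise for $\ge$. We call this *comparison*. For a ball of radius $\sigma$ we write $R^\sigma$, $V^{\pi,\sigma}$ and $V^{\star,\sigma}$.

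**Specification of the uncertainty set.** We call $\mathcal U$ *divergence-type* if its graph $\{(P,\nu):\nu\in\mathcal U(P)\}$ is compact, convex, and closed under $(P,\nu)\mapsto(PK,\nu K)$ for every stochastic matrix $K$. Standard MDPs, where $\mathcal U(P)=\{P\}$, are of this type. So is every ball of an $f$-divergence
$$D_f(\nu\|P)=\sum_sP(s)f\big(\nu(s)/P(s)\big).$$
Here $f\ge0$ is convex on $(0,\infty)$, $f(1)=0$, and $f(0)=\lim_{t\downarrow0}f(t)$. A term with $P(s)=0$ means $\nu(s)f'(\infty)$, where $f'(\infty)=\lim_{t\to\infty}f(t)/t$. The divergence is *bounded* if $f(0)+f'(\infty)<\infty$.

**Sampling mechanism and goal.** The learner receives $N$ independent next states from each row $P^0_i$. Given a model $\mathcal U$ and a benchmark model $\bar{\mathcal U}$, it must output a stationary policy with
$$V^{\hat\pi}_{\mathcal U}(s)\ \ge\ V^\star_{\bar{\mathcal U}}(s)\qquad\text{for all }s. \tag{1}$$
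Let $N^\star$ be the least $N$ for which some learner achieves (1) with probability at least $1-\delta$ for every $r$ and $P^0$. *Slack $\tau$* means that the two models are balls of radii $\sigma$ and $\sigma+\tau$.

## 3 Model-based algorithm

Let $\hat P_i$ be the empirical distribution at pair $i$. Choose a *planning model* with backup $R$, and let $\hat Q$ solve
$$\hat Q_i=r_i+\gamma R_{\hat P_i}(\hat V),\qquad \hat V(s)=\max_a\hat Q(s,a). \tag{2}$$
The output $\hat\pi$ is any deterministic greedy policy for $\hat Q$.

This is the limit of the distributionally robust value iteration (DRVI) studied by Shi et al. Only the choice of planning radius will differ. Stopping after $t$ iterations loses at most $2\gamma^tH^2$ in the policy guarantees, which affects computation but not the sample size.

## 4 Theoretical guarantees

### 4.1 Every divergence: the empirical solution solves a nearby RMDP

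**Theorem 1 (Backward stability).** *Fix a divergence-type planning model, $\gamma,\delta\in(0,1)$ and $N\ge1$. For each bound below, with probability at least $1-\delta$ there is a kernel $P'$ that satisfies the bound at every pair $i$, and whose RMDP has optimal Q-function exactly $\hat Q$. In particular, $\hat\pi$ is optimal for $P'$.*

*(a)* $\displaystyle \mathrm{TV}(P'_i,P^0_i)\le\sqrt{\frac{\log(2SA/\delta)}{2N}}$.

*(b)* $\displaystyle \mathrm{Hel}^2(P'_i,P^0_i)\le h_N^2:=\frac{\log(2S^2A/\delta)\,\log(11N)}{N}$.

*(c) For standard MDPs,* $\displaystyle \mathrm{KL}(P'_i\|P^0_i)\le\frac{\log(2SA/\delta)}{N}$.

The bounds do not involve the discount factor, the divergence or the radius, and there is no burn-in condition. Bounds (a) and (c) are the Hoeffding and Chernoff bounds for estimating $SA$ coins.

### 4.2 The case of TV distance: with slack, RMDPs are as easy as bandits

**Theorem 2 (Upper bound under TV).** *Let $\sigma\ge0$, $\tau>0$ and $\gamma,\delta\in(0,1)$. Suppose that*
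$$N\ge\frac{\big(\sqrt{\log(2SA/\delta)}+\sqrt{\log(2S/\delta)}\big)^2}{2\tau^2}.$$
*Plan with the TV radius $\sigma+\eta$, where $\eta=\sqrt{\log(2SA/\delta)/(2N)}$. Then with probability at least $1-\delta$,*
$$V^{\hat\pi,\sigma}\ \ge\ \hat V\ \ge\ V^{\star,\sigma+\tau}.$$

The case $\sigma=0$ says how to choose a radius that protects against sampling error. The radius $\eta$ already certifies the true value of $\hat\pi$, whereas a ball containing $P^0_i$ needs radius of order $\sqrt{S/N}$.

**Theorem 3 (Lower bound under TV).** *Let $S\ge3$, $\gamma\in(0,1)$, $\sigma\in[0,1/3]$, $\tau\le1/12$ and $\delta\le1/4$.*

*(a) As $\tau\to0$ and $S/\delta\to\infty$, uniformly in the other parameters,*
$$N^\star=(1+o(1))\frac{\big(\sqrt{\log(SA/\delta)}+\sqrt{\log(S/\delta)}\big)^2}{2\tau^2}.$$

*(b) A learner that allocates samples adaptively needs, on some instance, an expected total of at least $\frac{(S-2)(A-1)}{36\tau^2}\log\frac1{2.4\delta}$ samples.*

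### 4.3 General uncertainty sets: slack suffices exactly for bounded divergences

For models $\mathcal U,\bar{\mathcal U}$ with backups $R,\bar R$, define
$$\kappa=\inf\big\{\mathrm{Hel}(P_1,P_2):\ \bar R_{P_1}(V)>R_{P_2}(V)\text{ for some }V\in\mathbb R^S\big\}.$$
This is the smallest change in a nominal row that can outweigh the slack.

**Theorem 4 (Characterization).** *Let $\mathcal U$ be divergence-type, let $\bar{\mathcal U}$ be any model with $\kappa<1$, and let $\delta<1/4$. For every $\gamma\in(0,1)$,*
$$\frac{\log(1/(4\delta))}{2\kappa^2}\ \le\ N^\star\ \le\ \min\{N:2h_N<\kappa\}.$$
*Thus $N^\star=\widetilde\Theta(\kappa^{-2})$, and the hidden logarithms do not involve $\gamma$.*

**Corollary 1 (Dichotomy).** *Consider $f$-divergence balls of radii $\sigma\ge0$ and $\sigma+\tau$, and let $\delta<1/4$.*

*(a) If $D_f$ is bounded, then $N^\star\le C(f,\tau)\log(2SA/\delta)$, attained by planning at radius $\sigma+\tau/2$.*

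*(b) If $D_f$ is unbounded, then $N^\star=\infty$.*

*(c) For $\chi^2$, let $\gamma\ge1/2$, $0<\varepsilon\le H/7$ and $\sigma H^4\ge196\varepsilon^2$. For every $\tau$, achieving $V^{\hat\pi,\sigma}\ge V^{\star,\sigma+\tau}-\varepsilon$ requires $N\ge\frac{\sigma H^4}{196\varepsilon^2}\log\frac1{2\delta}$.*

Part (a) covers TV, Hellinger and Jensen–Shannon balls. Part (b) covers $\chi^2$ and KL in either direction. The two classes differ in how they treat an unobserved transition. Adding a tiny mass to the nominal row changes a bounded divergence only slightly, so the slack absorbs it. It can change an unbounded divergence by an infinite amount.

The method also applies to Wasserstein balls, which need not be divergence-type.

**Theorem 5 (Optimal transport).** *Let $c:\mathcal S^2\to[0,1]$ vanish on the diagonal. Let the ball of radius $\sigma$ around $P$ consist of the distributions reachable from $P$ at transport cost at most $\sigma$. If $\eta=\sqrt{\log(3SA/\delta)/(2N)}\le\tau/3$, then planning at radius $\sigma+2\eta$ gives $V^{\hat\pi,\sigma}\ge\hat V\ge V^{\star,\sigma+\tau}$ with probability at least $1-\delta$.*

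### 4.4 Why an exact radius brings back the horizon

The benchmark $V^{\star,\sigma+\tau}$ can lie well below $V^{\star,\sigma}$. To compete at the same radius, one combines Theorem 1 with the sensitivity of the value function to the kernel.

**Corollary 2.** *Let $\varepsilon\in(0,H]$. Put $B=\min\{H,1/\sigma\}$ for a TV ball of radius $\sigma\le1$, and $B=H$ for a $\chi^2$ ball. Planning at radius $\sigma$ gives $V^{\hat\pi,\sigma}\ge V^{\star,\sigma}-\varepsilon$ with probability at least $1-\delta$ once*
$$N\ge C\,\frac{H^2(B+\sigma B^2)}{\varepsilon^2}\,\log\frac{2S^2A}\delta\,\log(11N),$$
*where $C$ is universal. For $\sigma=0$, the two logarithms can be replaced by $\log(2SA/\delta)$.*

These rates meet the lower bounds of Shi et al. up to logarithms. We record them as a check that Theorem 1 loses nothing, and do not count them among our contributions.

## 5 Analysis

### 5.1 An exact leave-one-out identity

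We allow real rewards and pair-dependent discounts $\gamma_j\in(0,1)$. Let each $\hat R_j:\mathbb R^S\to\mathbb R$ be 1-Lipschitz in the sup norm, and let $(\hat Q,\hat V)$ solve
$$Q_j=r_j+\gamma_j\hat R_j(V),\qquad V(s)=\max_aQ(s,a). \tag{3}$$

**Lemma 1.** *Fix a pair $i$ and a 1-Lipschitz function $G$. Let $(\tilde Q,\tilde V)$ solve (3) with $G$ in place of $\hat R_i$. Then*
$$\operatorname{sign}\big(\hat R_i(\hat V)-G(\hat V)\big)=\operatorname{sign}\big(\hat R_i(\tilde V)-G(\tilde V)\big).$$

*Proof.* For $u\in\mathbb R$, let $(Q^u,V^u)$ solve (3) with the $i$-th equation replaced by $Q_i=u$. Then
$$\|Q^u-Q^{u'}\|_\infty\le\max\big\{|u-u'|,\ \max_j\gamma_j\,\|Q^u-Q^{u'}\|_\infty\big\},$$
so $u\mapsto V^u$ is 1-Lipschitz. Consequently
$$\hat\varphi(u)=r_i+\gamma_i\hat R_i(V^u)-u\qquad\text{and}\qquad\tilde\varphi(u)=r_i+\gamma_iG(V^u)-u$$
are strictly decreasing. They vanish at $\hat u=\hat Q_i$ and $\tilde u=\tilde Q_i$ respectively, where $V^{\hat u}=\hat V$ and $V^{\tilde u}=\tilde V$. The two differences in the statement equal $-\tilde\varphi(\hat u)/\gamma_i$ and $\hat\varphi(\tilde u)/\gamma_i$. Both have the sign of $\hat u-\tilde u$. ∎

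Take $\hat R_j=R_{\hat P_j}$ and a deterministic $G$. Then $\tilde V$ does not depend on the samples at $i$, so conditioning on the other samples gives
$$\mathbb P\big(R_{\hat P_i}(\hat V)>G(\hat V)\big)\ \le\ \sup_{V\text{ fixed}}\mathbb P\big(R_{\hat P_i}(V)>G(V)\big). \tag{4}$$
The same holds with $<$ in both events.

### 5.2 Proof of the upper bounds: Theorems 1 and 2

It remains to treat a fixed $V$. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $R$ be the backup of a divergence-type model, let $\hat P$ be the empirical law of $N$ samples from $P$, and let $\beta\le1/2$. Let $\mathcal B$ be the set of all $P'$ satisfying one of the following:*

*(a)* $\mathrm{TV}(P',P)\le\sqrt{\log(1/\beta)/(2N)}$;

*(b)* $\mathrm{Hel}^2(P',P)\le\log(S/\beta)\log(11N)/N$;

*(c)* $\mathrm{KL}(P'\|P)\le\log(1/\beta)/N$, *in the case $R_P(V)=PV$.*

*Put $G^+(V)=\max_{P'\in\mathcal B}R_{P'}(V)$ and $G^-(V)=\min_{P'\in\mathcal B}R_{P'}(V)$. For fixed $V$, each of the events $R_{\hat P}(V)>G^+(V)$ and $R_{\hat P}(V)<G^-(V)$ has probability at most $\beta$.*

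The extrema are attained because $P\mapsto R_P(V)$ is continuous. Indeed, it is lower semicontinuous since the graph is compact. It is also convex, and a convex function on a polytope is upper semicontinuous (Rockafellar, 1970, Theorem 10.2).

**Proof of Theorem 1.** Take $\beta=\delta/(2SA)$, and let $\mathcal B_i$ be the corresponding ball around $P^0_i$. The functions $G^\pm_i$ are deterministic and 1-Lipschitz. By (4), Lemma 2 and a union bound, with probability at least $1-\delta$,
$$G_i^-(\hat V)\le R_{\hat P_i}(\hat V)\le G_i^+(\hat V)\qquad\text{for all }i.$$
Since $\mathcal B_i$ is convex, the intermediate value theorem gives $P'_i\in\mathcal B_i$ with $R_{P'_i}(\hat V)=R_{\hat P_i}(\hat V)$. So $\hat Q$ solves the Bellman optimality equation of $P'$, whose solution is unique. ∎

**Proof of Theorem 2.** By the triangle inequality, $\mathrm{TV}(P,P')\le x$ implies $R^{\sigma+x}_{P'}\le R^\sigma_P$.

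Apply Lemma 2(a) with $\beta=\delta/(2SA)$ and then (4). With probability at least $1-\delta/2$,
$$R^{\sigma+\eta}_{\hat P_i}(\hat V)\le R^\sigma_{P^0_i}(\hat V)\qquad\text{for all }i.$$
At the pairs $(s,\hat\pi(s))$ this says $\hat V\le T^{\hat\pi}\hat V$ for the true operator of radius $\sigma$. Comparison gives $\hat V\le V^{\hat\pi,\sigma}$.

Next let $\bar V=V^{\star,\sigma+\tau}$, with a deterministic optimal policy $\bar\pi$. Neither depends on the data. Put $\eta'=\sqrt{\log(2S/\delta)/(2N)}$, so that $\eta+\eta'\le\tau$. By Lemma 2(a), with probability at least $1-\delta/2$, all $S$ pairs $i=(s,\bar\pi(s))$ satisfy
$$R^{\sigma+\eta}_{\hat P_i}(\bar V)\ge R^{\sigma+\eta+\eta'}_{P^0_i}(\bar V)\ge R^{\sigma+\tau}_{P^0_i}(\bar V).$$
Comparison for the empirical operator gives $\bar V\le\hat V$. ∎

### 5.3 Construction of hard instances for Theorem 3

There is an absorbing state $b$ with reward 0, and a state $g$ that has reward 1 and moves to $b$. Their values are 0 and 1 at every radius and discount. Fix $w\in(0,1]$ and put $t=\frac12-\sigma+w\tau$. Each of the other $m=S-2$ states has the following actions:

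- one *safe* action, which earns $\gamma t$ and moves to $b$;
- $k=A-1$ *risky* actions, where action $j$ earns nothing and moves to $g$ with probability $p_j$, and otherwise to $b$.

A risky action is worth $\gamma(p_j-\sigma)$ at radius $\sigma$. At each such state we consider $k+1$ hypotheses.

- Under $\mathsf H_0$, all $p_j=1/2$. The benchmark is $\gamma t$, so (1) forces the safe action with probability one.
- Under $\mathsf H_j$, only $p_j$ is raised, to $\frac12+(1+2w)\tau$. The benchmark is $\gamma(t+w\tau)$, while a policy earns at most $\gamma\big(t+\pi(j\mid s)(1+w)\tau\big)$. So (1) forces $\pi(j\mid s)\ge w/2$.

Appendix B completes the proof.

## 6 Undiscounted objectives and offline data

### 6.1 Backward stability without discounting

Consider a standard MDP in which each pair has a priority $d_i\in\{1,2,\dots\}$. For $\lambda\in(0,1)$, stop the process at pair $i$ with probability $\lambda^{d_i}$, and pay the reward of the pair at which it stops. This is system (3) with discounts $1-\lambda^{d_i}$ and rewards $\lambda^{d_i}r_i$. For a deterministic policy, denote the value by $V_\lambda^{\pi,P}$, and put
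$$J^{\pi,P}=\lim_{\lambda\to0}V_\lambda^{\pi,P}.$$

In the limit, the chain enters a recurrent class and is paid the stationary average of $r$ over that class's pairs of least priority. This is the priority mean payoff of Gimbert and Zielonka (2007). Equal priorities give the **average reward**. The choice $r_i=\mathbf 1\{d_i\text{ even}\}$ gives the probability of satisfying a **parity** condition. In both cases deterministic stationary policies are optimal among all policies.

Let $\hat\pi$ be a deterministic policy that is optimal in the empirical MDP for all small $\lambda$. It exists because the values are finitely many rational functions of $\lambda$.

**Theorem 6.** *For any $P^0$, rewards and priorities, with probability at least $1-\delta$ there is a kernel $P'$ such that*
$$\max_i\mathrm{KL}(P'_i\|P^0_i)\le\frac{\log(4S^4A/\delta)}N\qquad\text{and}\qquad J^{\hat\pi,P'}=\max_\pi J^{\pi,P'}=J^{\hat\pi,\hat P}.$$

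No sample size guarantees near-optimality in $P^0$ itself for these objectives, since an arbitrarily rare transition may lead to a trap (see Yang et al., 2022). Theorem 6 shows that the obstruction is entirely one of conditioning. The proof is in Appendix F.

### 6.2 Slack for average rewards and offline data

Let $g^{\pi,\sigma}$ be the infimum of the average reward of $\pi$ over stationary kernels in the TV set of radius $\sigma$.

**Corollary 3.** *(a) In the setting of Theorem 2, let $\hat\pi$ be optimal in the empirical RMDP for all $\gamma$ close to 1. With probability at least $1-\delta$, we have $g^{\hat\pi,\sigma}\ge g^{\pi,\sigma+\tau}$ for every stationary $\pi$.*

*(b) Suppose that pair $i$ has $N_i\ge0$ samples, with counts independent of the next states. Plan at radius $\sigma+\eta_i$, where $\eta_i=\sqrt{\log(2SA/\delta)/(2N_i)}$. With probability at least $1-\delta$, we have $V^{\hat\pi,\sigma}\ge\hat V$, and $\hat V$ dominates the optimal robust value for the radii $\sigma+2\eta_i$.*

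*Proof.* (a) TV balls are polytopes, so each robust value is a minimum of finitely many rational functions of $\gamma$. Hence $\hat\pi$ exists, and $(1-\gamma)V^{\pi,\sigma}\to g^{\pi,\sigma}$. Take a sequence $\gamma_n\to1$. By the reverse Fatou lemma, with probability at least $1-\delta$ the conclusion of Theorem 2 holds for infinitely many $n$. Pass to the limit along these $n$.

(b) Condition on the counts and repeat the proof of Theorem 2 row by row. If $N_i=0$, the planning set is the whole simplex and both required inequalities are immediate. ∎

Part (a) needs no unichain assumption, and part (b) needs no coverage assumption.

## 7 Other related works

**Robust RL at an exact radius.** Recent work gives matching bounds for KL balls (Wang et al., 2026) and efficient model-free algorithms (Jiao and Li, 2026). Yang et al. (2026) settle the unichain TV-robust average-reward problem in terms of the bias spans. These bounds all grow as $\varepsilon\to0$. For standard MDPs, the rate $H^3/\varepsilon^2$ is due to Azar et al. (2013), and its range was extended by Agarwal et al. (2020) and Li et al. (2020).

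**Choosing the radius from data.** That a valid certificate need not come from a confidence region is known in static robust optimization (Lam, 2019; Gao, 2023). For MDPs, Petrik and Russel (2019) obtain smaller sets in a Bayesian setting. Wang et al. (2023) use small uncertainty sets for offline RL, with horizon-dependent guarantees. Competing against a slightly stronger adversary is borrowed from tolerant adversarial learning (Ashtiani et al., 2023).

**Horizon-free RL.** Li et al. (2021) and Zhou et al. (2026) remove the horizon from episodic guarantees when the total reward is at most one. They count episodes rather than transitions and retain an additive error.

**Proof ingredients.** Pinning one coordinate comes from Agarwal et al. (2020). As a deterministic statement, Lemma 1 is a version of the single-switch property of policy iteration (see Mansour and Singh, 1999). To our knowledge, it has not previously been used to remove statistical dependence. Continuity under multiplicative perturbations, used in Appendix F, goes back to Freidlin and Wentzell (1984) and Solan (2003).

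## 8 Discussions

For divergence-based RMDPs, empirical planning solves a nearby problem exactly, and how near does not depend on the horizon or the divergence. The different prices of robustness come from how sensitive the value is to that perturbation.

Several questions remain. The constant in Theorem 3(a) concerns equal sample sizes, and adaptive sampling may improve the logarithmic factor. Theorem 4 is tight only up to logarithms. Our policy guarantees do not cover $s$-rectangular sets or sample counts that depend on the observed transitions.

## Appendix A. Proof of Lemma 2

**Case (c).** Every convex set $E\subseteq\Delta(\mathcal S)$ satisfies (Csiszár, 1984)
$$\mathbb P(\hat P\in E)\le\exp\Big(-N\inf_{\nu\in E}\mathrm{KL}(\nu\|P)\Big). \tag{5}$$
Indeed, the sample law conditioned on this event has divergence $-\log\mathbb P(\hat P\in E)$ from $P^{\otimes N}$. Each of its $N$ marginals equals $\mathbb E[\hat P\mid\hat P\in E]\in E$, so superadditivity gives (5). Now apply (5) to $\{\nu:\nu V>G^+(V)\}$ and $\{\nu:\nu V<G^-(V)\}$, which are disjoint from $\mathcal B$.

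**A monotonicity property.** Label the states so that $V(1)\le\dots\le V(S)$. Suppose the distribution function of $P_1$ is everywhere at least that of $P_2$. The quantile coupling gives a stochastic matrix $K$ with $P_1=P_2K$ and $KV\le V$. For $\nu\in\mathcal U(P_2)$ we have $\nu K\in\mathcal U(P_1)$, so
$$R_{P_1}(V)\le R_{P_2}(V). \tag{6}$$

Let $F$ and $\hat F$ be the distribution functions of $P$ and $\hat P$. In cases (a) and (b) we find a map $\psi$ with two properties: $\hat F\le\psi\circ F$ with probability at least $1-\beta$, and the law $P^-$ with distribution function $\psi\circ F$ lies in $\mathcal B$. Then (6) gives $R_{\hat P}(V)\ge R_{P^-}(V)\ge G^-(V)$. The same construction for upper tails gives the bound by $G^+$.

**Case (a).** Let $\eta$ be the radius and put $\psi(t)=\min\{t+\eta,1\}$. Massart's inequality states that $\mathbb P(\sup(\hat F-F)>\eta)\le e^{-2N\eta^2}$ whenever the right side is at most $1/2$. Here the right side is $\beta$. The law $P^-$ moves mass at most $\eta$ to state 1, so it lies in $\mathcal B$.

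**Case (b).** Put $\omega^2=\log(S/\beta)/N$, so that $\omega^2\ge1/N$. If $\omega\ge1$, then $\mathcal B$ is the whole simplex and there is nothing to prove. Otherwise define
$$\psi(\sin^2\theta)=\sin^2\big(\min\{\theta+\omega,\pi/2\}\big),\qquad\theta\in[0,\pi/2].$$

For $\theta+\omega\le\pi/2$, the Bernoulli laws with means $\sin^2(\theta+\omega)$ and $\sin^2\theta$ have Hellinger affinity $\cos\omega$. Their KL divergence is therefore at least $-2\log\cos\omega\ge\omega^2$. Chernoff's bound at each state gives $\hat F\le\psi\circ F$ with probability at least $1-Se^{-N\omega^2}=1-\beta$.

The quantile map of $P$ sends the uniform law on $[0,1]$ to $P$, and the law with distribution function $\psi$ to $P^-$. In the coordinate $\theta$, these two laws have densities $\sin2\theta$ and $\sin(2\theta+2\omega)$ on $(0,\pi/2-\omega)$. Substituting $\phi=2\theta+\omega$, their affinity is
$$\frac12\int_\omega^{\pi-\omega}\!\sqrt{\sin^2\phi-\sin^2\omega}\,d\phi\ \ge\ \frac12\int_\omega^{\pi-\omega}\!\Big(\sin\phi-\frac{\sin^2\omega}{\sin\phi}\Big)d\phi=\cos\omega-\sin^2\omega\,\log\cot\frac\omega2 .$$
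By data processing,
$$\mathrm{Hel}^2(P^-,P)\le\omega^2+2\omega^2\log(2/\omega)=\omega^2\log(4e/\omega^2)\le\omega^2\log(11N).\qquad∎$$

## Appendix B. Proof of Theorem 3

The upper bound in (a) is Theorem 2. For the lower bounds we use the instances of Section 5.3.

**Step 1: reduction to one state.** Independently at each of the $m$ states, draw $\mathsf H_0$ with probability $1/2$ and each $\mathsf H_j$ with probability $1/(2k)$. Let $\rho$ be the least Bayes probability of violating (1) at a single state.

Given the data, the hypotheses at different states are independent, and each posterior depends only on its own state's data. So every learner succeeds with probability at most $(1-\rho)^m$. A valid learner therefore requires $\rho\le2\delta/m$.

**Step 2: reduction to one action.** The single-state Bayes rule fails with probability at most $4\delta/m$ under $\mathsf H_0$, and at most $4\delta/m$ on average over the $\mathsf H_j$. Let $E_j$ be the event $\pi(j\mid s)\ge w/2$. At most $2/w$ of these events occur together, and each is a failure under $\mathsf H_0$. By Markov's inequality, some $j$ satisfies both
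$$\mathbb P_{\mathsf H_0}(E_j)\le\alpha_0:=\frac{24\delta}{wkm}\qquad\text{and}\qquad\mathbb P_{\mathsf H_j}(E_j^c)\le\alpha_1:=\frac{12\delta}m .$$

**Step 3: a change of measure.** Let $q_0=1/2$ and $q_1=\frac12+(1+2w)\tau$. For $q\in[q_0,q_1]$, let $\mathbb P_q$ be the law with $p_j=q$ and all other probabilities equal to $1/2$. For $\ell\in\{0,1\}$ put $y_\ell=\sqrt{2N}\,|q-q_\ell|$.

Under $\mathbb P_q$, the log-likelihood ratio against $\mathbb P_{q_\ell}$ has mean $(1+O(\tau))y_\ell^2$ and variance $(2+O(\tau))y_\ell^2$. By Chebyshev's inequality, it exceeds $(1+C\tau)(y_\ell+2)^2$ with probability at most $1/4$. Hence
$$1=\mathbb P_q(E_j)+\mathbb P_q(E_j^c)\le\frac12+\sum_{\ell=0,1}\alpha_\ell\,e^{(1+C\tau)(y_\ell+2)^2}.$$
So for every $q$, at least one $\ell$ satisfies
$$y_\ell\ge z_\ell:=\sqrt{\frac{\log(1/(4\alpha_\ell))}{1+C\tau}}-2 .$$

Both $z_\ell$ are positive when $S/\delta$ is large. Choosing $q$ with $y_0/y_1=z_0/z_1$ gives
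$$\sqrt{2N}\,(1+2w)\tau=y_0+y_1\ge z_0+z_1 .$$
For fixed $w$, the right side is $(1-o(1))\big(\sqrt{\log(SA/\delta)}+\sqrt{\log(S/\delta)}\big)$, because $m\ge S/3$ and $k\ge A/2$. Letting $w\to0$ proves (a).

**Adaptive learners.** Take $w=1$. Compare the instance with $\mathsf H_0$ everywhere to the one with $\mathsf H_j$ at a single state $s$. The event that the policy is surely safe at $s$ has probability at least $1-\delta$ in the first and at most $\delta$ in the second. The chain rule and data processing (Kaufmann et al., 2016, Lemma 1) give
$$\mathbb E[N_{s,j}]\ \mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12+3\tau)\big)\ge\log\frac1{2.4\delta},$$
where the expectation is in the first instance. The divergence is at most $36\tau^2$. Summing over the $mk$ pairs proves (b). ∎

## Appendix C. Proofs of Theorem 4 and Corollary 1

**Theorem 4, upper bound.** Plan with
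$$\tilde{\mathcal U}(P)=\bigcup\big\{\mathcal U(P''):\mathrm{Hel}(P'',P)\le h_N\big\}.$$
This model is divergence-type, since $\mathrm{Hel}^2$ is an $f$-divergence. Its backup is $\tilde R_P=\min_{P''}R_{P''}$ over the same $P''$.

Let $P'$ be given by Theorem 1(b). The ball of radius $h_N$ around $P'_i$ contains $P^0_i$, and all its points are within $2h_N<\kappa$ of $P^0_i$. Therefore
$$\bar R_{P^0_i}\le\tilde R_{P'_i}\le R_{P^0_i}.$$
Since $\hat V$ is both the optimal value and the value of $\hat\pi$ for $(\tilde{\mathcal U},P')$, comparison gives $V^\star_{\bar{\mathcal U}}\le\hat V\le V^{\hat\pi}_{\mathcal U}$.

**Theorem 4, lower bound.** Suppose $\bar R_{P_1}(V)>t>R_{P_2}(V)$. After an affine rescaling, $0\le V\le1$ and $V(s_0)=0$ for some $s_0$, so that $t\in(0,1)$.

Give the pair $(s_0,1)$ the reward $(1-\gamma t)/2$ and the nominal row $P_1$ or $P_2$. Every other pair $(s,a)$ has reward $(1+V(s))/2$ and moves to $s_0$. Put $W=(V+H)/2$. Because $s_0$ minimizes $W$, the Bellman update of $W$ at every other pair equals $W(s)$ under either model. At $(s_0,1)$ it equals $W(s_0)+\gamma(x-t)/2$, where $x$ is the relevant backup of $V$.

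A policy with $\pi(1\mid s_0)=0$ thus has value $W$ under both models. Comparison gives the following.

- With row $P_1$, we have $V^\star_{\bar{\mathcal U}}(s_0)>W(s_0)$. So (1) requires $\hat\pi(1\mid s_0)>0$.
- With row $P_2$, any policy with $\pi(1\mid s_0)>0$ has $V^\pi_{\mathcal U}(s_0)<W(s_0)\le V^\star_{\bar{\mathcal U}}(s_0)$. So (1) requires $\hat\pi(1\mid s_0)=0$.

The learner therefore tests $P_1$ against $P_2$. With $h=\mathrm{Hel}(P_1,P_2)\le1$, Le Cam's inequality gives
$$2\delta\ge\tfrac12(1-h^2/2)^{2N}\ge\tfrac12e^{-2Nh^2}.$$
Let $h$ decrease to $\kappa$. ∎

**Corollary 1(a).** Write $yf(x/y)=(x+y)\,g\big(x/(x+y)\big)$. Boundedness makes $g$ continuous on $[0,1]$. Choose a Lipschitz function $g_1$ with $|g-g_1|\le\tau/16$. Then $(x+y)g_1(x/(x+y))$ is Lipschitz in $y$, with a constant $\Lambda=\Lambda(f,\tau)$. Summing over states,
$$\big|D_f(\nu\|P)-D_f(\nu\|P')\big|\le\tau/4+\Lambda\|P-P'\|_1 .$$

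For $N\ge C(f,\tau)\log(2SA/\delta)$, the kernel of Theorem 1(a) makes the right side at most $\tau/2$ with $P=P^0_i$. The ball of radius $\sigma+\tau/2$ around $P'_i$ then lies between the balls of radii $\sigma$ and $\sigma+\tau$ around $P^0_i$. Comparison gives (1).

**Corollary 1(b).** Fix distinct states $g,b$, and let $V$ be the indicator of $g$. Let $P_p$ put mass $p$ on $g$ and the rest on $b$, with $0<p<1$. If $f'(\infty)=\infty$, then $\bar R_{\delta_g}(V)=1>p\ge R_{P_p}(V)$. If $f(0)=\infty$, then $\bar R_{P_p}(V)>0=R_{\delta_b}(V)$. In either case $\kappa=0$, and Theorem 4 applies.

**Corollary 1(c).** Put $p=98\varepsilon^2/(\sigma H^4)\le1/2$ and $q=\sqrt{\sigma p/2}=7\varepsilon/H^2\le1/H$. State $g$ has reward 1, and all other states are absorbing with reward 0. At $g$, an unknown action $\phi\in\{1,2\}$ stays at $g$. The other of these two actions falls to $b$ with probability $p$ and otherwise stays. Any further actions fall surely.

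A $\chi^2$ ball around a point mass is a singleton, so $V^{\star,\sigma+\tau}(g)=H$. At radius $\sigma$ the adversary can raise $p$ to $\max\{p,q\}$. Hence $\pi(\phi\mid g)\le1/2$ implies
$$H-V^{\pi,\sigma}(g)\ge H-\frac1{1-\gamma+\gamma q/2}\ge\frac{qH^2}6>\varepsilon .$$
Under either value of $\phi$, actions 1 and 2 show no fall with probability $(1-p)^N$. On that outcome, any output fails for at least one $\phi$. So $2\delta\ge(1-p)^N\ge e^{-2pN}$, which is the claim. ∎

## Appendix D. Proof of Theorem 5

Put $\beta=\delta/(3SA)$, and fix a row $P$ and a vector $V$. Let $K$ be an optimal transport kernel at radius $\sigma$, so that $R^\sigma_P(V)=PKV$. Each of the following holds with probability at least $1-\beta$.

- By Hoeffding's inequality, applying $K$ to $\hat P$ costs at most $\sigma+\eta$.
- By Lemma 2(a), for the TV model of radius $\eta$ and the vector $KV$, some $\nu$ satisfies $\mathrm{TV}(\nu,\hat P)\le\eta$ and $\nu KV\le PKV$.

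Transport the part $\min\{\nu,\hat P\}$ of $\hat P$ by $K$, and send the remainder to a minimizer of $V$. This costs at most $\sigma+2\eta$ and has value at most $\nu KV$. Thus $R^{\sigma+2\eta}_{\hat P}(V)\le R^\sigma_P(V)$. By (4) and comparison, $\hat V\le V^{\hat\pi,\sigma}$ with probability at least $1-2\delta/3$.

For the other inequality, linear programming duality gives
$$R^\sigma_P(V)=\max_{\xi\ge0}\{PV_\xi-\xi\sigma\},\qquad V_\xi(s)=\min_{s'}\{V(s')+\xi c(s,s')\}.$$
The entries of $V_\xi$ lie in an interval of length $\xi$. Take $V=V^{\star,\sigma+\tau}$, and let $\xi$ be optimal for $P$ at radius $\sigma+\tau$. Hoeffding's inequality gives $\hat PV_\xi\ge PV_\xi-\xi\eta$ with probability at least $1-\beta$. In that case $R^{\sigma+2\eta}_{\hat P}(V)\ge R^{\sigma+\tau}_P(V)$. A union bound and comparison give $V\le\hat V$ with probability at least $1-\delta/3$. ∎

## Appendix E. Proof of Corollary 2

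Every robust value has span at most $B$. For TV this follows from
$$\max V\le1+\gamma(1-\sigma)\max V+\gamma\sigma\min V\qquad\text{and}\qquad1-\gamma+\gamma\sigma\ge1/B.$$

**One step.** Let $\mathrm{Hel}(P,P')\le h$, and let $V$ have span at most $B$. Writing $P'-P=2\sqrt P\,x+x^2$ with $x=\sqrt{P'}-\sqrt P$, and using $\mathrm{sd}_P(V)=\min_z\|\sqrt P\,(V-z)\|_2$, we get
$$|(P'-P)V|\le2h\,\mathrm{sd}_P(V)+h^2B,\qquad|\mathrm{sd}_{P'}(V)-\mathrm{sd}_P(V)|\le hB .$$

With $[V]_z=\min\{V,z\}$, the TV and $\chi^2$ backups are the maxima over $z\in[\min V,\max V]$ of
$$P[V]_z-\sigma(z-\min V)\qquad\text{and}\qquad P[V]_z-\sqrt\sigma\,\mathrm{sd}_P([V]_z),$$
respectively (Shi et al., 2023, Lemmas 1–2). Clipping increases neither span nor variance. Moreover, every $\nu\in\mathcal U(P)$ has $\mathrm{Hel}^2(\nu,P)\le2\sigma$ under TV and $\mathrm{Hel}^2(\nu,P)\le\sigma$ under $\chi^2$. In both cases,
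$$R_{P'}(V)\le\nu V+2h\,\mathrm{sd}_\nu(V)+b\quad\text{for all }\nu\in\mathcal U(P),\qquad b=(h^2+3h\sqrt\sigma)B. \tag{7}$$

**Total variance.** Let $P$ and $P'$ now be kernels whose rows are within $h$. Fix a deterministic policy $\pi$. Let $V$ be its robust value for $P'$, and let $M$ be its worst-case transition matrix for $P$. By (7),
$$V\le r_\pi+\gamma MV+e,\qquad e=2h\,\mathrm{sd}_M(V)+b .$$
Hence $V(s)$ exceeds the robust value for $P$ by at most $H\mu e$, where $\mu=(1-\gamma)\delta_s(I-\gamma M)^{-1}$.

Put $W=V-\min V$. Since $V\ge0$, we have $W-MW\le1+e$, and so
$$\mathrm{sd}_M^2(V)\le MW^2-W^2+2B(1+e).$$
Also $\mu(MW^2-W^2)\le B^2/H\le B$. Jensen's inequality gives $\mu e\le2h\sqrt{3B+2B\,\mu e}+b$. Solving,
$$\mu e\le C\big(h\sqrt{B+\sigma B^2}+h^2B\big).$$

The same bound holds with $P$ and $P'$ exchanged. Apply it to $\hat\pi$ and to an optimal policy for $P^0$, with $P'$ from Theorem 1(b). As $\hat\pi$ is optimal for $P'$, its loss is at most $2CH\big(h_N\sqrt{B+\sigma B^2}+h_N^2B\big)$. This is at most $\varepsilon$ under the stated condition, because $\varepsilon\le H$. For $\sigma=0$, use Theorem 1(c) and $\mathrm{Hel}^2\le\mathrm{KL}$. ∎

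## Appendix F. Proof of Theorem 6

We cannot simply take a limit in Theorem 1(c). Entries of $P'$ may vanish as $\lambda\to0$, and $J$ is discontinuous at such kernels. We therefore construct, for each $\lambda$, a matching kernel whose nonzero entries are bounded below independently of $\lambda$.

Put $L=\log(4S^4A/\delta)$, and let $p_{\min}$ be the least positive entry of $P^0$. Fix $\lambda$ and a pair $i$, and condition on the samples at all other pairs. With $V^u$ as in Lemma 1, define
$$f_u(s)=\lambda^{d_i}r_i+(1-\lambda^{d_i})V^u(s)-u .$$
Each $f_u(s)$ decreases continuously and strictly from $+\infty$ to $-\infty$ as $u$ increases. At $\hat u=\hat Q_i$, the vector $f=f_{\hat u}$ satisfies $\hat P_if=0$. We seek a row $P'_i$ with $P'_if=0$.

**Step 1: a small family of truncations.** For states $x,y$, let $m_{xy}$ be the common value of $f_u(x)$ and $-f_u(y)$ at the unique $u$ where they agree. Let $\mathcal C$ consist of the nonempty sets of the form
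$$\{s:|f_u(s)|\le Nm_{xy}\},\qquad u\in\mathbb R,\quad x,y\in\mathcal S .$$
For fixed $x,y$, each state belongs to this set for an interval of $u$. So $|\mathcal C|\le2S^3$. The family does not depend on the samples at $i$.

Now let $x$ and $y$ maximize and minimize $f$ over the sampled next states. Put $m=Nm_{xy}$ and $C_\star=\{s:|f(s)|\le m\}$. Since $\hat P_if=0$ and every sampled state has mass at least $1/N$, the numbers $f(x)$ and $-f(y)$ are nonnegative, and each is at most $N$ times the other. By monotonicity in $u$, the number $m_{xy}$ lies between them. Therefore
$$\operatorname{supp}\hat P_i\subseteq C_\star\in\mathcal C,\qquad m\le N^2\min\{f(x),-f(y)\}. \tag{8}$$

**Step 2: matching inside each truncation.** For $C\in\mathcal C$, let
$$\mathcal B_C=\{\nu\in\Delta(C):\mathrm{KL}(\nu\|P^0_i)\le L/N\}.$$
Call $C$ *bad* if $\operatorname{supp}\hat P_i\subseteq C$ but no $\nu\in\mathcal B_C$ has $\nu f=0$.

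If $\mathcal B_C$ is empty, then (5) shows that $C$ is bad with probability at most $e^{-L}$. Otherwise put $G^+(V)=\max_{\nu\in\mathcal B_C}\nu V$. By Lemma 1, the event
$$\operatorname{supp}\hat P_i\subseteq C\quad\text{and}\quad\hat P_i\hat V>G^+(\hat V)$$
is unchanged when $\hat V$ is replaced by a vector independent of row $i$. It then says that $\hat P_i$ lies in a fixed convex subset of $\Delta(C)$ disjoint from $\mathcal B_C$. By (5), it has probability at most $e^{-L}$. The same holds for the minimum. By convexity of $\mathcal B_C$, the set $C$ is bad with probability at most $2e^{-L}$.

A union bound shows that no set is bad, at any pair, with probability at least $1-4S^4Ae^{-L}=1-\delta$.

**Step 3: a lower bound on the entries.** On this event, let $P'_i$ minimize $\mathrm{KL}(\nu\|P^0_i)$ over $\nu\in\Delta(C_\star)$ with $\nu f=0$. Its divergence is at most $L/N$.

If $m=0$, then $P'_i=P^0_i(\cdot\mid C_\star)$, whose nonzero entries are at least $p_{\min}$.

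If $m>0$, then $f$ takes both signs on $C_\star\cap\operatorname{supp}P^0_i$. So $P'_i$ is proportional to $P^0_i\,e^{\theta f}\mathbf 1_{C_\star}$ for some real $\theta$. If $\theta\ge0$, the equation $P'_if=0$ gives $p_{\min}f(x)e^{\theta f(x)}\le m$. By (8), $\theta m\le N^2\log(N^2/p_{\min})$. The case $\theta<0$ is symmetric, using $y$. In all cases, every nonzero entry of $P'_i$ is at least
$$c=p_{\min}\big(p_{\min}/N^2\big)^{2N^2},$$
which does not depend on $\lambda$. Since $P'_if=0$ at every pair, $P'$ and $\hat P$ have the same optimal Q-function at this $\lambda$.

**Step 4: passing to the limit.** Fix a sequence $\lambda_n\to0$. By the reverse Fatou lemma, with probability at least $1-\delta$ such a kernel $P^{(n)}$ exists for infinitely many $n$. Pass to a subsequence with a common support and a limit $P'$. This limit obeys the KL bound. By Step 3 it has the same support, so the ratios of corresponding nonzero entries of $P^{(n)}$ and $P'$ tend to one.

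By the forest formula for Markov chains (Freidlin and Wentzell, 1984, Chapter 6, §3), the probability of stopping at a given state is a ratio of two sums of products. Each product consists of $S$ transition or stopping probabilities. So if two kernels agree entrywise up to a factor $\zeta\ge1$, their values agree up to a factor $\zeta^{2S}$, uniformly in $\lambda$. Consequently, for every deterministic $\pi$,
$$J^{\pi,P'}=\lim_nV^{\pi,P^{(n)}}_{\lambda_n}\ \le\ \lim_nV^{\hat\pi,\hat P}_{\lambda_n}=J^{\hat\pi,\hat P}.$$
Equality holds for $\pi=\hat\pi$, because $\hat\pi$ is greedy for the common Q-function for all large $n$. ∎
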